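\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\pi_{\mathrm{Alg}}}
\DeclareMathOperator{\con}{conv}
\DeclareMathOperator{\ngt}{neg}
\DeclareMathOperator*{\avg}{avg}

\title{Offline Actor-Critic at the Rate of Regression\\ for General Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a linear critic, a pessimistic actor-critic method can compete at the minimax rate with every policy that an offline data set covers. For a general critic class $\F$, existing guarantees of this kind decay no faster than $n^{-1/4}$, because the actor's policies are much more complex than the critic's functions. We show that this loss can be avoided. Under Bellman restricted closedness, our method competes with all policies at once, with error of order $\sqrt{\log|\F|/n}$ times a coverage factor. The bound involves no policy class, no class of density ratios and no dependence on the number of actions. It is minimax optimal up to logarithms, and for linear critics its coverage factor reduces to the norm of the comparator's mean feature. Under density-ratio coverage, a second version retains the rate $n^{-1/2}$ while accessing $\F$ only through polynomially many least-squares fits.
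\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy must be learned from a fixed log of transitions. The log may reveal little about the optimal policy, so a sensible goal is to do nearly as well as every policy that it does cover. Pessimistic methods pursue this goal by maximizing a lower confidence bound on the value~\cite{JYW,RZM,XCJ}.

Zanette, Wainwright and Brunskill~\cite{ZWB} reached this goal for linear features. Their actor-critic method requires the critic's class to be closed under the Bellman evaluation operators of the actor's policies. It competes with all policies simultaneously, it is tractable, and its error is minimax optimal up to logarithms. They left open the extension to general function classes, which is the subject of this paper. Appendix~\ref{app:lit} reviews other developments.

\subsection{Overview and contributions}

\paragraph{The cost of the actor:}
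After $T$ steps, a mirror-descent actor holds the soft-max of a sum of $T$ critics. A sum of linear functions is linear, but a general class $\F$ yields up to $|\F|^T$ such policies. An analysis that makes the critic accurate for all of them pays $\sqrt{T\log|\F|/n}$, and balancing this against the optimization error $T^{-1/2}$ gives $n^{-1/4}$. Existing bounds under closedness therefore have this rate or a slower one, or else involve the size of an additional policy class~\cite{XCJ,CXJA,ZRJ,NA,JX}. The algorithms behind them also evaluate each policy through a nested min-max problem over $\F$. Two questions remain. \emph{Is competing with all covered policies statistically harder than regression over $\F$? Does it need a stronger computational primitive than regression?}

\paragraph{Contributions:}
We answer both questions in the negative, with $n$ independent transitions at each of $H$ stages.
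\begin{itemize}
\item Theorem~\ref{thm:main} extends the guarantee of~\cite{ZWB} to arbitrary bounded classes at the regression rate. In particular, against every policy whose density ratio has $L^2$-norm at most $\chi$, the error is $\widetilde O(H\chi\sqrt{\log|\F|/n})$. The sample size needed for accuracy $\epsilon$ drops from order $\epsilon^{-4}$ to $\epsilon^{-2}$. Theorem~\ref{thm:lower} shows that this error is optimal in all four parameters.
\item Theorem~\ref{thm:oracle} obtains the rate $n^{-1/2}$, under density-ratio coverage, from a least-squares oracle alone.
\end{itemize}

Our method never needs the critic to be accurate uniformly over policies. It runs almost $n$ rounds and spends, on average, only logarithmically many \emph{fresh} samples on each. Three ideas make this possible. First, a multilevel combination of least-squares fits gives a nearly unbiased estimate of a Bellman backup at that cost. Second, these estimates are used to learn importance weights in a Hilbert ball, where online regret does not depend on dimension. Third, we extract the policy in a second pass with the weights frozen. The critic then has to compete only with a fixed function, and need not track the value of a changing policy.

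Section~\ref{sec:back} sets up the problem and Section~\ref{sec:alg} describes the algorithm. Results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, with the probabilistic details in the appendices.

\subsection{Notation}
We write $\|g\|_\mu$ for the $L^2(\mu)$-norm, $\con$ for the convex hull, and $\avg$ for an arithmetic mean. The letter $c$ denotes universal constants, $a\lesssim b$ means $a\le cb$, and $\widetilde O$ hides powers of $\Lambda:=\log(nH/\delta)$. Here $\delta\in(0,1/3)$ is the failure probability. All functions are assumed measurable.

\section{Background and problem formulation}\label{sec:back}

\subsection{Markov decision processes}
We consider an MDP with horizon $H$, arbitrary state and action spaces, and initial state $s_1$. At stage $h$, a state-action pair $z=(s,a)$ produces a reward in $[-1,1]$ with mean $r_h(z)$, and a successor $s'\sim P_h(\cdot\mid z)$. A policy $\pi$ has value $V^\pi$ at $s_1$, and $d_h^\pi$ is the law of its pair at stage $h$. For a decision rule $\pi$, set
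\[
f(s,\pi):=\E_{a\sim\pi(\cdot\mid s)}f(s,a),\qquad
(\T_h^\pi f)(z):=r_h(z)+\E_{s'\sim P_h(\cdot\mid z)}f(s',\pi).
\]

\subsection{Assumptions on data generation}
\begin{assumption}[Data generation]\label{as:data}
For each stage $h$ we observe $n$ tuples $(z_{hi},r_{hi},s'_{hi})$, where $z_{hi}\sim\mu_h$ and the outcome $(r_{hi},s'_{hi})$ is generated by the MDP at $z_{hi}$. All $nH$ tuples are independent.
\end{assumption}
The distributions $\mu_h$ are unknown and need not come from a policy. Independent, identically distributed trajectories can be put in this form by assigning each one to a single stage. We take $n$ divisible by four when running the algorithm.

\subsection{Policy and function classes}
The critic has classes $\F_h$ of functions from state-action pairs to $[-1,1]$, with $\F_{H+1}=\{0\}$. This is the normalization of~\cite{ZWB}. We assume $|\F_h|\le N$ for some $N\ge3$, and treat infinite classes by covering in Section~\ref{sec:guar}. Define
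\[
\K_h:=\con\F_h,\qquad \G_h:=\con(\F_h\cup-\F_h),\qquad \K:=\K_1\times\dots\times\K_H .
\]
The actor is any fixed map $f\mapsto\pi_f$ from $\K_h$ to decision rules such that
\begin{equation}\label{eq:greedy}
f(s,\pi_f)\ge\sup_a f(s,a)-n^{-1/2}\qquad\text{for all }s.
\end{equation}
Two examples are the greedy rule and, for $A$ actions, the soft-max with inverse temperature $\sqrt n\log A$. Let $\Pi_h:=\{\pi_f:f\in\K_h\}$. For $f\in\K$ we write $\pi_f=(\pi_{f_1},\dots,\pi_{f_H})$.

\subsection{Closedness and the limits of uniform convergence}
Our only structural condition is that of~\cite{ZWB}, stated for general classes.
\begin{assumption}[Bellman restricted closedness]\label{as:closed}
There is a known $\nu\ge0$ such that for all $h$, $f\in\F_{h+1}$ and $\pi\in\Pi_{h+1}$, some $g\in\F_h$ satisfies $\|g-\T_h^\pi f\|_\infty\le\nu$.
\end{assumption}
The backup $\T_h^\pi f$ is affine in each of $f$ and $\pi$. Hence
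\begin{equation}\label{eq:hull}
\T_h^\pi f\text{ is within sup-distance $\nu$ of }\K_h
\text{ for all }f\in\K_{h+1},\ \pi\in\con\Pi_{h+1}.
\end{equation}
For one fixed pair $(f,\pi)$, least squares over $\F_h$ estimates the backup in $L^2(\mu_h)$ at the rate
\[
\rho:=\nu+\rho_0,\qquad\text{where }\rho_0:=\sqrt{(\log N+\Lambda)/n}.
\]
For linear classes, essentially the same rate holds uniformly over soft-max policies, and the analysis in~\cite{ZWB} rests on this fact. In general it is false. Let $\pi^\beta_g(a\mid s)\propto e^{\beta g(s,a)}$.

\begin{proposition}[The actor can overfit]\label{prop:overfit}
Let $n$ be odd, and let $\beta=\sqrt k$ for an integer $1\le k\le n$. There is a two-stage MDP with two actions, and classes of size $O(n)$ that are closed up to $1/n$ under every policy, such that
\[
\E\sup_{f\in\F_2,\;g\in\K_2}\Big\{\avg_{i\le n}f(s'_{1i},\pi_g^\beta)-\E_{s'}f(s',\pi^\beta_g)\Big\}\gtrsim\frac{\beta}{\sqrt n}.
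\]
\end{proposition}
The proof is in Appendix~\ref{app:overfit}. A soft-max can lose order $1/\beta$ in value, so arguments based on this supremum stop at $n^{-1/4}$, even though $\log N\lesssim\log n$.

\section{The Two-Pass Actor-Critic}\label{sec:alg}

The algorithm has a \emph{sharp version}, which is statistically optimal, and an \emph{oracle version} for $A<\infty$ actions, which uses only least squares. Set
\[
T:=\Big\lfloor\frac n{16\Lambda}\Big\rfloor,\qquad J:=\lfloor\log_2T\rfloor,\qquad
\eps:=\begin{cases}\Lambda^3\rho&\text{(sharp)},\\ \Lambda^3\{\nu+\sqrt A(\log N)^{1/4}\rho_0\}&\text{(oracle)}.\end{cases}
\]
At each stage, we call the first $n/2$ tuples the \emph{pool} and the others the \emph{stream}. One run of the algorithm is indexed by a radius $C\ge1$. It plays a game between weights $w$, an actor $\pi$ and a critic $f$, with payoff
\begin{equation}\label{eq:lag}
L(w,\pi,f):=f_1(s_1,\pi_1)+\sum_{h=1}^H\ip{w_h}{\T_h^{\pi_{h+1}}f_{h+1}-f_h}_h .
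\end{equation}

\subsection{The Weights: Multilevel Regression}\label{sec:weights}
In the oracle version, $\ip\cdot\cdot_h$ is the inner product of $L^2(\mu_h)$, and $\W$ consists of all tuples of functions $w_h$ with values in $[0,C]$. Projection onto $\W$ is pointwise clipping, which does not require knowing $\mu_h$.

In the sharp version, $w_h$ is a vector of signed weights indexed by the pool, and $\ip{w_h}g_h:=\avg_{i\le n/2}w_h(i)g(z_{hi})$. We require the weights to be nearly positive as far as $\G_h$ can tell:
\begin{gather}
\ngt_h(w_h):=\sup\{-\ip{w_h}g_h:\ g\in\G_h,\ g\ge-\rho\text{ everywhere}\},\notag\\
\W:=\Big\{w:\ \sum_h\|w_h\|_h^2\le HC^2,\quad\sum_h\ngt_h(w_h)\le HC\eps\Big\}.\label{eq:W}
\end{gather}
In both versions $\W$ is closed and convex and contains zero. Its members satisfy both inequalities in~\eqref{eq:W}, and therefore $\sum_h\|w_h\|_h\le HC$.

In round $t$, given the actor $\pi_t$ and the critic $f_t\in\K$, the weights are updated as follows.
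\begin{enumerate}
\item For each $h$, draw $\tilde f_{h+1}\in\F_{h+1}$ from the mixture that defines $f_{h+1,t}$.
\item Draw a level $j_t$, equal to $j$ with probability $2^{-j}$ for $1\le j\le J$, and to $0$ otherwise. If $j_t=0$, set $\widehat G_t=0$.
\item If $j_t=j\ge1$, take $2^j$ unused stream tuples at each stage and label them by $r+\tilde f_{h+1}(s',\pi_{h+1,t})$. For $l\ge1$, let $\hat g_h^{(l)}$ be the least-squares fit over $\F_h$ to the first $2^l$ of them. Let $\hat g_h^{(0)}:=f_{h,t}$, and set
\[
\widehat G_{h,t}:=2^j\big(\hat g_h^{(j)}-\hat g_h^{(j-1)}\big).
\]
\item Set $w_{t+1}:=\mathrm{Proj}_\W(w_t+\alpha\widehat G_t)$, where $\alpha:=C/(n\Lambda\rho)$.
\end{enumerate}
A run that exhausts the stream is discarded.

\subsection{The Critic: One Transition per Round}\label{sec:critic}
In round $t$ the critic receives one new pool tuple $(z_{h,t},r_{h,t},s'_{h,t})$ per stage, together with a weight $\omega_{h,t}$.

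In the oracle version, this is the next unused tuple in the second half of the pool, and $\omega_{h,t}:=w_{h,t}(z_{h,t})$.

In the sharp version, let $I_t$ be the set of pool indices whose outcomes have not been read, and put $\ip ug_{I_t}:=\avg_{i\in I_t}u(i)g(z_{hi})$. We move the weights onto $I_t$ by solving the convex program
\begin{equation}\label{eq:move}
u_{h,t}\in\arg\min\Big\{\max_{g\in\G_h}\big|\ip ug_{I_t}-\ip{w_{h,t}}g_h\big|:\ \|u\|_{I_t}\le49\|w_{h,t}\|_h\Big\}.
\end{equation}
We then draw $i_t$ uniformly from $I_t$, read the tuples with that index, and set $\omega_{h,t}:=u_{h,t}(i_t)$.

With the conventions $\omega_{0,t}=1$ and $s'_{0,t}=s_1$, define the linear losses and the sampled payoff
\[
\ell_{h,t}(f):=\omega_{h-1,t}f(s'_{h-1,t},\pi_{h,t})-\omega_{h,t}f(z_{h,t}),\qquad
\widehat L_t(f):=\sum_{h=1}^H\{\omega_{h,t}r_{h,t}+\ell_{h,t}(f_h)\}.
\]
Let $S_{h,t}$ be the sum of the stage-$h$ losses from earlier rounds of the current pass. In the sharp version, $f_{h,t}$ is the mean of the distribution on $\F_h$ proportional to $\exp\{-(\rho/C)S_{h,t}(f)\}$.

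The oracle version follows the perturbed leader. Let $k=n/4$. For $i\le k$, let $x_i$ be the pair $z_{hi}$ with probability $1/2$. Otherwise let it be the state $s'_{h-1,i}$ (or $s_1$, if $h=1$) with a uniformly random action. These points are drawn once. For $\xi\sim\mathcal N(0,I_k)$ and $\sigma:=C\sqrt A(\log N)^{1/4}$, write
\begin{equation}\label{eq:ftpl}
\sigma\sum_{i\le k}\xi_if(x_i)-S_{h,t}(f)=\sum_{l\le m}b_lf(y_l),
\end{equation}
where the $m=O(nA)$ points $y_l$ do not depend on $\xi$. Let $\hat f_\xi$ minimize $\sum_l(f(y_l)-mb_l)^2$ over $\F_h$. The critic $f_{h,t}$ is the average of $n$ independent copies of $\hat f_\xi$.

\subsection{The Actor: Best Response in Two Passes}
The actor always plays $\pi_t:=\pi_{f_t}$. The complete procedure is the following.
\begin{quote}
\textbf{Algorithm 1.} For each power of two $C\in[1,14\sqrt n]$, run steps 1--3, starting each time from the full data set.
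\begin{enumerate}
\item \emph{First pass.} Starting from $w_1=0$, update the critic and the weights in rounds $t=1,\dots,T$.
\item \emph{Second pass.} Restart the critic. Update it in rounds $t=T+1,\dots,2T$, with $w_t$ frozen at $\bar w:=\avg_{t\le T}w_t$.
\item Record $\hat v_C:=\avg_{t>T}\widehat L_t(f_t)$ and the Markov policy $\bar\pi_C$ whose stage-$h$ rule is $\avg_{t>T}\pi_{h,t}$.
\end{enumerate}
Return $\alg:=\bar\pi_C$ for the radius that maximizes $\hat v_C-c_*HC\eps$.
\end{quote}
Here $c_*$ is the universal constant fixed in Section~\ref{sec:combine}. The maximized quantity will be a lower confidence bound on the value of $\bar\pi_C$.

\section{Main results}\label{sec:main}

We measure coverage by how large a function can be on average under $\pi$ while remaining small on the data:
\[
U_h(\pi):=\sup\big\{\E_{d_h^\pi}g:\ g\in\G_h,\ \|g\|_{\mu_h}\le\rho\big\},\qquad
\U(\pi):=\Big(H\sum_{h=1}^HU_h(\pi)^2\Big)^{1/2}.
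\]

\subsection{Guarantees for the algorithm}\label{sec:guar}
\begin{theorem}[The regression rate is achievable]\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:closed}, with probability at least $1-\delta$ the sharp version satisfies
\[
V^\pi-V^{\alg}\le c\Lambda^3\{\U(\pi)+H\rho\}\qquad\text{simultaneously for all policies }\pi .
\]
\end{theorem}
The comparator may be randomized and may depend on the data. We record three consequences.

\paragraph{Density ratios:}
If $\|d_h^\pi/\mu_h\|_{\mu_h}\le\chi$ for all $h$, then $U_h(\pi)\le\chi\rho$ by Cauchy--Schwarz. Thus, without knowledge of $\chi$,
\begin{equation}\label{eq:chi}
V^\pi-V^{\alg}=\widetilde O\Big(H\chi\Big\{\sqrt{\tfrac{\log N}n}+\nu\Big\}\Big).
\end{equation}

\paragraph{Infinite classes:}
Suppose that each $\F_h$ contains a sup-norm $\gamma$-cover of size $N(\gamma)$. The covers satisfy Assumption~\ref{as:closed} with error $\nu+\gamma$, and their hulls lie within those of $\F_h$. Running the algorithm on the covers gives Theorem~\ref{thm:main} with
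\[
\rho=\nu+\gamma+\sqrt{(\log N(\gamma)+\Lambda)/n}.
\]
For $\nu=0$, and up to logarithms, this is $\sqrt{D/n}$ for a Lipschitz model with $D$ bounded parameters, such as a neural network. It is $\sqrt{s\log d/n}$ for $s$-sparse linear functions in dimension $d$. When $\log N(\gamma)\lesssim\gamma^{-p}$, it is the usual regression rate $n^{-1/(2+p)}$, for every $p>0$.

\paragraph{Linear classes:}
Let $\F_h=\{\ip{\phi_h}\theta:\|\theta\|_2\le1\}$ with $\|\phi_h\|_2\le1$ in $\R^d$, and take $\gamma=1/n$. Put $\Sigma_h:=n\E_{\mu_h}[\phi_h\phi_h^\top]+I$. Every $\theta$ allowed in the definition of $U_h$ has $\theta^\top\Sigma_h\theta\le2n\rho^2$. Therefore
\[
U_h(\pi)\lesssim\big(\widetilde O(\sqrt d)+\nu\sqrt n\big)\,\big\|\E_{d_h^\pi}\phi_h\big\|_{\Sigma_h^{-1}},
\]
which is the population form of the stagewise uncertainty in~\cite{ZWB}. It can be small even when $d_h^\pi$ and $\mu_h$ have disjoint supports.

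\medskip
The sharp version enumerates $\F_h$, so Theorem~\ref{thm:main} is a statistical result. For computation, a \emph{least-squares oracle} returns a minimizer of $\sum_l(f(z_l)-y_l)^2$ over $\F_h$, for any given pairs $z_l$ and real labels $y_l$. Let $e_h(\pi,C)$ be the total mass of the positive part of $d_h^\pi-C\mu_h$. It vanishes when $d_h^\pi\le C\mu_h$.

\begin{theorem}[Least squares suffices]\label{thm:oracle}
Suppose that Assumptions~\ref{as:data} and~\ref{as:closed} hold and that there are $A$ actions. The oracle version makes $O(Hn^2\log n)$ oracle calls, and $\mathrm{poly}(n,H,A)$ further arithmetic operations and evaluations of functions and decision rules. With probability at least $1-\delta$, for all policies $\pi$ and all $C\ge1$,
\[
V^\pi-V^{\alg}\le c\Lambda^3HC\Big\{\nu+(\log N)^{1/4}\sqrt{\frac{A(\log N+\Lambda)}n}\Big\}+3\sum_{h=1}^He_h(\pi,C).
\]
\end{theorem}
The dependence on $n$ is optimal up to logarithms. The dependence on coverage, on $A$ and on $\log N$ is weaker than in Theorem~\ref{thm:main}.

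\subsection{A lower bound}
The next result follows from a standard hypercube construction, as in~\cite{RZM,ZWB}. We prove it in Appendix~\ref{app:lower} to confirm that it applies under our assumptions and normalization.
\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $H\ge2$, $k\ge1$, $\chi\ge\sqrt2$ and $n\ge\chi^2kH^2$. There are distributions $\mu_h$, classes with $|\F_h|\le2^k(2kH+1)$, and a family of MDPs with the following properties. Each MDP satisfies Assumption~\ref{as:closed} with $\nu=0$ for the greedy actor. Each has an optimal policy $\pi^\star$ with $\|d_h^{\pi^\star}/\mu_h\|_{\mu_h}\le\chi$ for all $h$. For every estimated Markov policy $\hat\pi$, some MDP in the family has
\[
\E\big[V^{\pi^\star}-V^{\hat\pi}\big]\ge\tfrac1{24}H\chi\sqrt{k/n}.
\]
\end{theorem}
Since $\log N\lesssim k+\Lambda$ here, the bound~\eqref{eq:chi} is tight up to powers of $\Lambda$ when $\nu=0$.

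\subsection{Comparison to related work}
The closest work is that of Xie et al.~\cite{XCJ}, in the discounted setting. Their max-min estimator has rate $\sqrt{\log(|\F||\Pi|)/n}$ against comparators in a given class $\Pi$. This already yields $n^{-1/2}$ when the comparator is greedy for a member of a finite, exactly closed $\F$. Against unrestricted comparators they use mirror descent, and $\log|\Pi|$ then grows with the number of iterations. The size of a policy class also enters the bounds in~\cite{CXJA,ZRJ,NA}. Theorem~\ref{thm:main} removes that term, and Theorem~\ref{thm:oracle} also removes the min-max evaluation step.

Methods based on linear programming~\cite{ZHH,OPZZ,RZY} use a payoff related to~\eqref{eq:lag}, and some attain the rate $n^{-1/2}$. They require a small class containing a suitable density ratio, and they use the behavior policy, or a model of it, to turn weights into actions. We need neither. Pointwise pessimism~\cite{JYW,DZHG} assumes closedness for value functions that include penalties, and its guarantees involve pointwise confidence widths.

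Our results do not dominate earlier ones in every respect. The linear theorem of~\cite{ZWB} allows adaptively collected data. It also sums the stagewise terms, whereas $\U$ lies between $\sum_hU_h$ and $H\max_hU_h$. The coefficient of~\cite{XCJ} involves only residuals of members of $\F$, whereas $U_h$ involves the convex hull. For nonconvex classes either can be the smaller one, and both are controlled by the density ratio.

\section{Proofs}\label{sec:proof}

We first state guarantees for the weights and the critic, then analyze the actor, and finally combine them. Values differ by at most $2H$, so we may assume that $\eps\le1$ and that $n$ exceeds a universal constant. Then $T\ge2$ and $T\gtrsim n/\Lambda$.

Fix a radius $C$, and write
\[
a\preceq b\quad\text{when}\quad a\le b+cHC\eps .
\]
``With high probability'' means outside an event of probability $O(n^2He^{-4\Lambda})$. We use a bounded number of such events for each of the $O(\log n)$ radii, so they all hold together with probability at least $1-\delta$.

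\subsection{Analysis of the Weights}
Two lemmas let us represent a distribution by weights on a sample. They are proved in Appendix~\ref{app:aux}.
\begin{lemma}[Comparison of norms]\label{lem:norm}
Let $\|\cdot\|_I$ be the empirical $L^2$-norm of at least $n/4$ independent draws from a distribution $\mu$. There is $\eps_0=c\Lambda\rho_0$ such that, with probability at least $1-e^{-4\Lambda}$,
\[
\|g\|_\mu\le7\|g\|_I+\eps_0\quad\text{and}\quad\|g\|_I\le7\|g\|_\mu+\eps_0\qquad\text{for all }g\in\G_h .
\]
\end{lemma}
\begin{lemma}[Representation by weights]\label{lem:rep}
Let $\lambda$ be a linear functional with $\lambda(g)\le a\|g\|_I+b$ on $\G_h$, where $a\ge0$. Then some $u\in\R^I$ has $\|u\|_I\le a$ and $|\lambda(g)-\ip ug_I|\le b$ on $\G_h$.
\end{lemma}
The next result says that the weights have low regret on the \emph{true} Bellman residuals. Appendix~\ref{app:weights} contains its proof.
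\begin{proposition}\label{prop:weights}
With high probability the stream is not exhausted, and
\[
\avg_{t\le T}L(w,\pi_t,f_t)\preceq\avg_{t\le T}L(w_t,\pi_t,f_t)\qquad\text{for all }w\in\W .
\]
\end{proposition}

\subsection{Critic's Analysis}
\begin{proposition}\label{prop:critic}
With high probability, in each of the two passes,
\[
\avg_tL(w_t,\pi_t,f_t)\preceq\avg_t\widehat L_t(f_t)\preceq\avg_tL(w_t,\pi_t,f)\qquad\text{for all }f\in\K .
\]
\end{proposition}
The proof, in Appendix~\ref{app:critic}, takes a union bound over $\F_h$ only. None is needed over policies, because $\pi_t$ is chosen before the outcomes of round $t$ are read.

\subsection{Actor's Analysis}
For $f\in\K$, let $G_h^f:=\T_h^{\pi_{f_{h+1}}}f_{h+1}-f_h$. The following quantity measures how well $w$ stands in for a policy $\pi$:
\[
\Delta(w,\pi):=\sup_{f\in\K}\sum_h\big\{\E_{d_h^\pi}G_h^f-\ip{w_h}{G_h^f}_h\big\}.
\]
\begin{lemma}\label{lem:actor}
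Let $w\in\W$ and $f\in\K$.
\begin{enumerate}
\item[(a)] For every policy $\pi$, we have $V^\pi-\Delta(w,\pi)\preceq L(w,\pi_f,f)$.
\item[(b)] If $\pi_h\in\Pi_h$ for all $h$, then $L(w,\pi,f)\preceq L(w,\pi_f,f)$.
\item[(c)] If $\pi_h\in\con\Pi_h$ for all $h$, then $L(w,\pi,f^\pi)\preceq V^\pi$ for some $f^\pi\in\K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Regrouping terms along a trajectory of $\pi$ and using~\eqref{eq:greedy} gives
\[
f_1(s_1,\pi_{f_1})+\sum_h\E_{d_h^\pi}G_h^f
=V^\pi+\sum_h\E_{d_h^\pi}\big[f_h(s,\pi_{f_h})-f_h(s,a)\big]\ge V^\pi-Hn^{-1/2}.
\]
The left side is at most $L(w,\pi_f,f)+\Delta(w,\pi)$.

(b) By~\eqref{eq:greedy}, the function $D_h:=\T_h^{\pi_{f_{h+1}}}f_{h+1}-\T_h^{\pi_{h+1}}f_{h+1}$ is at least $-n^{-1/2}$ everywhere. By~\eqref{eq:hull}, it is within $2\nu$ of $2g$ for some $g\in\G_h$. Hence $g\ge-\rho$, and
\[
\ip{w_h}{D_h}_h\ge-2\ngt_h(w_h)-2\nu\|w_h\|_h .
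\]
Sum over $h$ using~\eqref{eq:W}, and apply~\eqref{eq:greedy} to the term at $s_1$.

(c) Working backwards with~\eqref{eq:hull}, choose $f_h^\pi\in\K_h$ within $\nu$ of $\T_h^{\pi_{h+1}}f^\pi_{h+1}$. By induction, $f_1^\pi$ is within $H\nu$ of the action-value function of $\pi$. Thus $L(w,\pi,f^\pi)\le V^\pi+H\nu+HC\nu$.
\end{proof}

\subsection{Combining the pieces}\label{sec:combine}
Fix any policy $\pi$, any $w\in\W$ and any $f\in\K$. In the first pass,
\begin{align*}
V^\pi-\Delta(w,\pi)
&\preceq\avg_{t\le T}L(w,\pi_t,f_t)&&\text{by Lemma~\ref{lem:actor}(a)}\\
&\preceq\avg_{t\le T}L(w_t,\pi_t,f_t)&&\text{by Proposition~\ref{prop:weights}}\\
&\preceq\avg_{t\le T}L(w_t,\pi_t,f)&&\text{by Proposition~\ref{prop:critic}}\\
&\preceq L(\bar w,\pi_f,f)&&\text{by Lemma~\ref{lem:actor}(b), as $L$ is affine in $w$.}
\end{align*}
This holds for all $f\in\K$ at once, and so for the critics $f_t$ of the second pass. Averaging over them and applying Proposition~\ref{prop:critic} gives
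\begin{equation}\label{eq:high}
V^\pi-\Delta(w,\pi)\preceq\hat v_C .
\end{equation}
In the second pass the weights are constant, and $L$ is affine in the actor. Proposition~\ref{prop:critic} and Lemma~\ref{lem:actor}(c) therefore give
\begin{equation}\label{eq:low}
\hat v_C\preceq\avg_{t>T}L(\bar w,\pi_t,f^{\bar\pi_C})=L(\bar w,\bar\pi_C,f^{\bar\pi_C})\preceq V^{\bar\pi_C}.
\end{equation}
Let $c_*$ be the overall constant in~\eqref{eq:low}. By the selection rule, $V^{\alg}\ge\hat v_C-c_*HC\eps$ for every radius $C$ in the grid. Together with~\eqref{eq:high}, this yields
\begin{equation}\label{eq:master}
V^\pi-V^{\alg}\le cHC\eps+\inf_{w\in\W}\Delta(w,\pi)\qquad\text{for all $\pi$ and all such $C$.}
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:main}:}
Write $U_h=U_h(\pi)$ and $\U=\U(\pi)$. The set $\G_h$ is convex and contains zero. Rescaling, followed by Lemma~\ref{lem:norm} for the pool, shows that every $g\in\G_h$ satisfies
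\[
\E_{d_h^\pi}g\le U_h\Big(1+\frac{\|g\|_{\mu_h}}\rho\Big)\le\frac{7U_h}\rho\|g\|_h+b_h,
\qquad b_h:=U_h\Big(1+\frac{\eps_0}\rho\Big).
\]
Lemma~\ref{lem:rep} provides $w_h$ with $\|w_h\|_h\le7U_h/\rho$ and $|\E_{d_h^\pi}g-\ip{w_h}g_h|\le b_h$ on $\G_h$. Since $d_h^\pi$ is a probability measure, $\ngt_h(w_h)\le\rho+b_h$.

Let $C$ be the least radius in the grid with $C\ge7\U/(H\rho)$. It exists because $\U\le H$ and $\rho\ge n^{-1/2}$. Then $\sum_h\|w_h\|_h^2\le HC^2$ and $\sum_h(\rho+b_h)\lesssim HC\Lambda\rho$. As $\Lambda$ exceeds a large constant, $w\in\W$.

By~\eqref{eq:hull}, each $G_h^f$ is within $\nu$ of $2\G_h$. Hence
\[
\Delta(w,\pi)\le\sum_h\{2b_h+\nu(1+\|w_h\|_h)\}\lesssim HC\eps .
\]
Finally, $HC\eps\le\Lambda^3(H\rho+14\,\U)$, so the claim follows from~\eqref{eq:master}. \qed

\paragraph{Proof of Theorem~\ref{thm:oracle}:}
The bound is trivial for $C>7\sqrt n$. Otherwise round $C$ up to the grid, which at most doubles it and cannot increase $e_h$. Let $w_h$ be the density of the measure $\min(d_h^\pi,C\mu_h)$ with respect to $\mu_h$. Then $w\in\W$, and $|G_h^f|\le3$ gives $\Delta(w,\pi)\le3\sum_he_h(\pi,C)$. Now apply~\eqref{eq:master}.

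Each round uses at most $n+2$ oracle calls per stage. A weight $w_{h,t}(z)$ is evaluated by replaying at most $T$ clipped updates at $z$. This gives the stated cost. \qed

\section{Discussion}
Under Bellman restricted closedness, the statistical cost of competing with all covered policies is set by the critic's class alone. The complexity of the actor appears in earlier bounds because every policy is evaluated on the same data. Multilevel regression makes fresh data affordable in every round, and this term disappears.

Three questions remain open. We do not know whether a least-squares oracle can attain the full guarantee of Theorem~\ref{thm:main}. We also do not know whether the convex hull in the definition of $U_h$ is necessary for the rate $n^{-1/2}$. Finally, our use of fresh samples relies on independence, so adaptively collected data would need a different argument.

\appendix

\section{Additional Literature}\label{app:lit}
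For linear features, Golowich and Moitra~\cite{GM} extend the approach of~\cite{ZWB} to low inherent Bellman error. The papers~\cite{TWS,Zhe} study offline learning when only the action values of policies are linear. Fan~\cite{Fan} gives a polynomial-time online algorithm under linear Bellman completeness with bounded coefficients, which addresses the exploration question raised in~\cite{ZWB}. For general classes, realizability of $Q^\star$ and closedness under the optimality operator do not suffice under partial coverage~\cite{LSW}.

Several of our tools have precedents. The payoff~\eqref{eq:lag} comes from the linear program for MDPs~\cite{Man}, and~\cite{GNPO} solves a version of it by stochastic primal-dual updates in linear MDPs. Multilevel estimation is developed in~\cite{Gil,BG}, and~\cite{ACJ} uses it to debias approximate minimizers. Our second pass is related to apprenticeship learning~\cite{SS} and to online stochastic convex programming~\cite{AD}. Lemma~\ref{lem:norm} is of the type proved in~\cite{SST}, and we derive it by the sampling argument of~\cite{SFBL}. Gaussian perturbation at sampled points appears in~\cite{BDGR}, and the view of perturbation as smoothing in~\cite{ALST}.

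\section{Proof of Proposition~\ref{prop:overfit}}\label{app:overfit}
Let all rewards be zero and let the actions be $\pm1$. Either first action leads to a uniform state $x=(x_0,\dots,x_k)\in\{\pm1\}^{k+1}$. Let $\F_2$ consist of zero and the functions $\pm ax_j$. Let $\F_1$ be a $1/n$-grid of constants in $[-1,1]$. All backups are constant, so closedness holds.

Write $x^i$ for the $i$th sampled successor. The signs $y_{ij}:=x^i_0x^i_j$, for $j\ge1$, are independent and uniform. Put $\theta_j:=\mathrm{sign}\sum_iy_{ij}$, and take
\[
g(x,a)=\frac ak\sum_{j=1}^k\theta_jx_j,\qquad f(x,a)=ax_0 .
\]
Then $f(x,\pi_g^\beta)=\tanh(k^{-1/2}\sum_j\theta_jx_0x_j)$, whose mean over a new state is zero.

Let $\psi(p):=\E\tanh(S/\sqrt k)$, where $S$ is a sum of $k$ independent signs with mean $p$. The expected sample mean equals $\psi(q)$ with $q=\E|\sum_iy_{i1}|/n$. Khintchine's inequality gives $(2n)^{-1/2}\le q\le n^{-1/2}$.

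For $0\le p\le q$, a sum $S'$ of $k-1$ such signs has $\E S'^2\le2k$. Thus $|S'|\le2\sqrt k$ with probability at least $1/2$, and
\[
\psi'(p)=\frac k2\,\E\Big[\tanh\frac{S'+1}{\sqrt k}-\tanh\frac{S'-1}{\sqrt k}\Big]\ge\frac{\sqrt k}{2\cosh^23}.
\]
Since $\psi(0)=0$, we obtain $\psi(q)\gtrsim\sqrt{k/n}$. \qed

\section{Auxiliary results}\label{app:aux}
Let $\E_t$ denote conditional expectation just before step $t$ of an adapted sequence. Each of the following bounds holds with probability at least $1-2e^{-x}$.
\begin{itemize}
\item[(C1)] If $0\le Y_t\le B$, then $\sum Y_t\le2\sum\E_tY_t+Bx$ and $\sum\E_tY_t\le2\sum Y_t+2Bx$.
\item[(C2)] If $X_t$ are square-integrable martingale differences and $a>0$ is fixed, then $|\sum X_t|\le\frac a2\sum(X_t^2+\E_tX_t^2)+x/a$.
\item[(C3)] If $X_t$ are martingale differences in a Hilbert space, with $\|X_t\|\le B$ and $\sum\E_t\|X_t\|^2\le v$, then $\|\sum X_t\|\lesssim\sqrt{vx}+Bx$.
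\end{itemize}
The first follows from $e^{\pm y}\le1+(e^{\pm1}-1)y$ on $[0,1]$. The second follows from $e^{y-y^2/2}\le1+y+y^2/2$, as in~\cite{BT}. The third is a consequence of~\cite[Theorem 3.4]{Pin}. Unless stated otherwise, we take $x=4\Lambda$.

\subsection{Proof of Lemma~\ref{lem:norm}}
Let $\hat\mu$ be the empirical measure, and let $\tau$ range over the powers of $1/2$ in $[n^{-1/2},1]$. Put $M:=\lceil32\tau^{-2}\log(2n)\rceil$. There are at most $(2N)^M$ averages $\tilde g$ of $M$ members of $\F_h\cup-\F_h$. By (C1) and a union bound, with the stated probability all of them, for all $\tau$, satisfy
\begin{equation}\label{eq:level}
\mu\big(|\tilde g|>\tfrac34\tau\big)\le2\hat\mu\big(|\tilde g|>\tfrac34\tau\big)+c\,\frac{M\log N+\Lambda}n ,
\end{equation}
as well as the same bound with $\mu$ and $\hat\mu$ exchanged.

Given $g\in\G_h$, let $\tilde g$ average $M$ independent draws from a mixture representing $g$. By Hoeffding's inequality, at each point $|\tilde g-g|>\tau/4$ has probability at most $1/n$. Averaging~\eqref{eq:level} over $\tilde g$ gives
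\[
\tau^2\mu(|g|>\tau)\le2\tau^2\hat\mu(|g|>\tau/2)+c\Lambda\rho_0^2 .
\]
For $y\in[0,1]$ we have
\[
y^2\le4\sum_\tau\tau^2\mathbf 1\{y>\tau\}+\frac4n,\qquad
\sum_\tau\tau^2\mathbf 1\{y>\tau/2\}\le\frac{16}3y^2 .
\]
Summing over the $O(\Lambda)$ values of $\tau$ yields $\|g\|_\mu^2\le\frac{128}3\|g\|_I^2+c\Lambda^2\rho_0^2$. This implies the first inequality, and the second is symmetric. \qed

\subsection{Proof of Lemma~\ref{lem:rep}}
By the minimax theorem,
\[
\min_{\|u\|_I\le a}\max_{g\in\G_h}\{\lambda(g)-\ip ug_I\}=\max_{g\in\G_h}\{\lambda(g)-a\|g\|_I\}\le b .
\]
The bound on the absolute value follows because $\G_h=-\G_h$. \qed

\subsection{Least squares}
We use the following standard estimate.
\begin{lemma}\label{lem:ls}
Take $k\le n$ independent copies of $(z,y)$ with $z\sim\mu_h$ and $|y|\le2$. Suppose that $g^*(z)=\E[y\mid z]$ is within sup-distance $\nu$ of $\F_h$. With probability at least $1-e^{-4\Lambda}$, the least-squares fit $\hat g$ over $\F_h$ satisfies $\|\hat g-g^*\|_{\mu_h}\lesssim\rho\sqrt{n/k}$.
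\end{lemma}
\begin{proof}
The excess loss $X_g=(g(z)-y)^2-(g^*(z)-y)^2$ has mean $\|g-g^*\|^2_{\mu_h}$. It is bounded by $21$, and $\E X_g^2\le49\,\E X_g$. By Bernstein's inequality and a union bound, its sample mean is within $\frac12\E X_g+c(\log N+\Lambda)/k$ of $\E X_g$ for all $g\in\F_h$. Comparing $\hat g$ with the member closest to $g^*$ gives $\|\hat g-g^*\|_{\mu_h}^2\lesssim\nu^2+(\log N+\Lambda)/k$.
\end{proof}

\section{Analysis of the weights: Proof of Proposition~\ref{prop:weights}}\label{app:weights}
Norms and inner products without subscripts refer to the direct sum of the $H$ stagewise spaces.

\paragraph{Sample budget:}
A round consumes at most $2^J\le T$ stream tuples per stage, and $J\le1.5\Lambda$ in expectation. By (C1), the total is at most $7T\Lambda<n/2$ with high probability.

The levels are independent of the data. We may therefore realize the stream as follows. Each round has its own row of $2^J$ independent tuples per stage, and the algorithm reads as many entries as the level requires. All fits $\hat g_h^{(0)},\dots,\hat g_h^{(J)}$ are then defined before the level is drawn.

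\paragraph{Accuracy of the fits:}
In round $t$, the labels have regression function $g_h^*:=\T_h^{\pi_{h+1,t}}\tilde f_{h+1}$. Assumption~\ref{as:closed} places it within $\nu$ of some $g\in\F_h$. The row is independent of $(\pi_t,\tilde f)$, so Lemma~\ref{lem:ls} applies conditionally. In the sharp version, we pass to the pool norm by applying Lemma~\ref{lem:norm} to $(\hat g_h^{(j)}-g)/2\in\G_h$. Thus, with $\kappa:=c\Lambda\rho\sqrt n$, the events
\[
\mathcal E_t:=\big\{\|\hat g_h^{(j)}-g_h^*\|_h\le\kappa2^{-j/2}\ \text{ for all $h$ and }0\le j\le J\big\}
\]
hold for all $t\le T$ with high probability. The case $j=0$ only needs $\kappa\ge3$. On $\mathcal E_t$, the triangle inequality gives
\begin{equation}\label{eq:size}
\|\widehat G_t\|^2\le9H\kappa^2\,2^{j_t}\mathbf 1\{j_t\ge1\}.
\end{equation}

\paragraph{Regret on the estimates:}
By~\eqref{eq:size} and the sample budget, $\sum_t\|\widehat G_t\|^2\lesssim H\kappa^2n$. Projection does not increase the distance to $w\in\W$. Expanding $\|w_{t+1}-w\|^2$ and telescoping therefore gives
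\begin{equation}\label{eq:ogd}
\sum_{t\le T}\ip{w-w_t}{\widehat G_t}\le\frac{HC^2}{2\alpha}+\frac\alpha2\sum_t\|\widehat G_t\|^2\lesssim HCn\Lambda\rho .
\end{equation}

\paragraph{Regret on the true residuals:}
Put $G_t:=G^{f_t}$. Then $L(w,\pi_t,f_t)-L(w_t,\pi_t,f_t)=\ip{w-w_t}{G_t}$. Decompose
\[
G_t-\widehat G_t=\underbrace{(G_t+f_t-g^*)}_{X_t}+\underbrace{(g^*-\hat g^{(J)})}_{B_t}+\underbrace{(\hat g^{(J)}-f_t-\widehat G_t)}_{X'_t}.
\]
The term $X_t$ is centered with respect to the draw of $\tilde f$, and $\|X_t\|\le2\sqrt H$. On $\mathcal E_t$, we have $\|B_t\|\le\kappa\sqrt{2H/T}$.

The term $X'_t$ is centered with respect to the draw of $j_t$, because the mean of $\widehat G_t$ telescopes to $\hat g^{(J)}-f_t$. The event $\mathcal E_t$ is determined before that draw, so $X'_t\mathbf 1\{\mathcal E_t\}$ is a martingale difference. By~\eqref{eq:size}, its norm is at most $6\kappa\sqrt{HT}$ and its conditional second moment is at most $9H\kappa^2J$.

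Apply (C3) to these two martingales, and to their inner products with the predictable vectors $w_t$. Since $\|w\|\le\sqrt HC$ on $\W$, with high probability
\[
\sup_{w\in\W}\sum_{t\le T}\ip{w-w_t}{G_t-\widehat G_t}\lesssim HC\kappa\Lambda\sqrt T .
\]
Add~\eqref{eq:ogd} and divide by $T\gtrsim n/\Lambda$. The result is at most $cHC\Lambda^{5/2}\rho\le cHC\eps$. \qed

\section{Proofs for the critic}\label{app:critic}
We prove Proposition~\ref{prop:critic} for one pass. Here $\E_t$ conditions on the earlier rounds and on $f_t$. It also conditions on all pool pairs $z_{hi}$ in the sharp version, and on the perturbation points in the oracle version. Unread outcomes retain their original law given their state-action pairs.

\subsection{Accuracy of the sampled payoff}
We first claim that, with high probability, for all $h$ and $t$,
\begin{equation}\label{eq:sample}
\max_{g\in\G_h}\big|\E_t[\omega_{h,t}g(z_{h,t})]-\ip{w_{h,t}}g_h\big|\le8\eps_0\|w_{h,t}\|_h .
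\end{equation}
In the oracle version the left side is zero. In the sharp version, the sets $I_t$ are independent of the data and have at least $n/4$ elements. Lemma~\ref{lem:norm} thus applies to each of them and to the whole pool. It gives
\[
\ip{w_{h,t}}g_h\le\|w_{h,t}\|_h\big(49\|g\|_{I_t}+8\eps_0\big)\qquad\text{on }\G_h .
\]
Lemma~\ref{lem:rep} now bounds the value of the program~\eqref{eq:move}, which proves~\eqref{eq:sample}.

By construction, in both versions,
\[
\E_t\omega_{h,t}^2\le49^2\|w_{h,t}\|_h^2,\qquad\sum_{h\ge1}\omega_{h,t}^2\le49^2nHC^2 .
\]
For $f\in\K$, the residual $\T_h^{\pi_{h+1,t}}f_{h+1}-f_h$ is within $\nu$ of $2\G_h$. Hence~\eqref{eq:sample} yields
\begin{equation}\label{eq:bias}
\big|\E_t\widehat L_t(f)-L(w_t,\pi_t,f)\big|\le\sum_h(16\eps_0+50\nu)\|w_{h,t}\|_h\lesssim HC\eps .
\end{equation}

Let $b_{h,t}:=|\omega_{h-1,t}|+|\omega_{h,t}|$. By (C1), with high probability
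\begin{equation}\label{eq:b}
\sum_{h,t}\big(b_{h,t}^2+\E_tb_{h,t}^2\big)\lesssim n\Lambda HC^2 .
\end{equation}
For each $h$, consider the sequences $\omega_{h,t}r_{h,t}$ and $\ell_{h,t}(f_{h,t})$, and the sequences $\ell_{h,t}(f)$ for $f\in\F_h$. All are bounded in absolute value by $b_{h,t}$. Center them, and apply (C2) with $a=\rho/C$ and $x=\log N+4\Lambda\le4n\rho^2$. The bounds extend from $\F_h$ to $\K_h$ by linearity.

Summing over $h$ and using~\eqref{eq:b}, the total deviation is at most $cn\Lambda HC\rho\lesssim THC\eps$. Together with~\eqref{eq:bias}, this shows that with high probability
\begin{equation}\label{eq:dev}
\Big|\avg_t\{\widehat L_t(f_t)-L(w_t,\pi_t,f_t)\}\Big|
+\sup_{f\in\K}\Big|\avg_t\{\widehat L_t(f)-L(w_t,\pi_t,f)\}\Big|\lesssim HC\eps .
\end{equation}

Define $R_h:=\max_{f\in\K_h}\sum_t\ell_{h,t}(f_{h,t}-f)$. Then $\sum_t\{\widehat L_t(f_t)-\widehat L_t(f)\}\le\sum_hR_h$ for all $f\in\K$. In view of~\eqref{eq:dev}, it remains to prove
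\begin{equation}\label{eq:reg}
\sum_hR_h\lesssim THC\eps .
\end{equation}

\subsection{Regret in the sharp version}
By Hoeffding's lemma, exponential weights with stepsize $\eta$ and losses in $[-b_{h,t},b_{h,t}]$ satisfies
\[
R_h\le\frac{\log N}\eta+\frac\eta2\sum_tb_{h,t}^2 .
\]
With $\eta=\rho/C$ and~\eqref{eq:b}, we get $\sum_hR_h\lesssim n\Lambda HC\rho$, which implies~\eqref{eq:reg}.

\subsection{Regret in the oracle version}
Fix $h$ and drop it from the notation. The points $x_1,\dots,x_k$ are independent with a common law $\bar\mu$. Write $f(x)\in\R^k$ for the values of $f$ at these points, and $\|\cdot\|_k$ for their empirical norm. We work on the event of Lemma~\ref{lem:norm} for this sample.

The weights lie in $[0,C]$, and $g(s,\pi)^2\le\sum_ag(s,a)^2$. Hence every fixed bounded function $g$ satisfies
\begin{equation}\label{eq:smooth}
|\ell_t(g)|\le2C\|g\|_\infty,\qquad\E_t\ell_t(g)^2\le4AC^2\|g\|_{\bar\mu}^2 .
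\end{equation}

We compare the algorithm with a Gibbs learner that is used only in the analysis. Let $\eta:=1/(4C)$ and
\[
\Psi_t(\xi):=\frac1\eta\log\sum_{f\in\F}\exp\big\{\eta\big(\sigma\,\xi^\top f(x)-S_t(f)\big)\big\}.
\]
Let $q=q_{t,\xi}$ be the distribution on $\F$ proportional to the summands. Let $f_q$ be its mean, and put $f_t^\circ:=\E_\xi f_q$. We will use the Gaussian maximal inequality
\begin{equation}\label{eq:gauss}
\E_\xi\max_{f\in\F}\xi^\top f(x)\le\sqrt{2k\log N}.
\end{equation}

\paragraph{Regret of the Gibbs learner:}
Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E_\xi[\Psi_{t+1}-\Psi_t]\le-\ell_t(f_t^\circ)+Y_t,\qquad
Y_t:=\eta\,\E_\xi\E_{f\sim q}\,\ell_t(f-f_q)^2\in[0,C].
\]
The initial value of $\E_\xi\Psi$ is at most $4C\log N+\sigma\sqrt{2k\log N}$. Its final value is at least $-\sum_t\ell_t(f)$ for each $f\in\F$. Therefore
\begin{equation}\label{eq:gibbs}
\max_{f\in\F}\sum_t\ell_t(f_t^\circ-f)\le4C\log N+\sigma\sqrt{2k\log N}+\sum_tY_t .
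\end{equation}
Gaussian integration by parts gives
\[
\E_\xi\,\xi^\top f_q(x)=\eta\sigma k\;\E_\xi\E_{f\sim q}\|f-f_q\|_k^2 ,
\]
and the left side is bounded by~\eqref{eq:gauss}. Now apply~\eqref{eq:smooth}, and Lemma~\ref{lem:norm} to $(f-f_q)/2$. This yields
\[
\E_tY_t\lesssim\frac{AC^2}\sigma\sqrt{\frac{\log N}k}+AC\eps_0^2 .
\]
By (C1), $\sum_tY_t\le2\sum_t\E_tY_t+4C\Lambda$ with high probability.

\paragraph{Distance between the two learners:}
Expanding the square shows that $\hat f_\xi$ maximizes the objective~\eqref{eq:ftpl} minus
\[
e(f):=\frac1{2m}\sum_lf(y_l)^2\in[0,1/2].
\]
This correction does not depend on $\xi$. Let $\Phi_t(\xi)$ be the maximal value. The function $D:=\Psi_t-\Phi_t$ is Lipschitz and takes values in $[0,5C\log N]$. Its gradient is $\sigma\{f_q(x)-\hat f_\xi(x)\}$ almost everywhere.

Integration by parts gives $\|\E_\xi\nabla D\|_2=\|\E_\xi[D\,\xi]\|_2\le5C\log N$. Equivalently,
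\[
\big\|f_t^\circ-\E_\xi\hat f_\xi\big\|_k\le\frac{5C\log N}{\sigma\sqrt k}.
\]
By (C3), the average $f_t$ of $n$ copies is within $c\sqrt{\Lambda/n}$ of $\E_\xi\hat f_\xi$ in $L^2(\bar\mu)$, for all $t$, with high probability. Lemma~\ref{lem:norm} then gives
\[
\|f_t-f_t^\circ\|_{\bar\mu}\lesssim\frac{C\log N}{\sigma\sqrt k}+\eps_0 .
\]
Both functions are determined before $\ell_t$ is drawn. By~\eqref{eq:smooth} and Azuma's inequality, with high probability
\begin{equation}\label{eq:close}
\sum_t\ell_t(f_t-f_t^\circ)\lesssim TC\sqrt A\Big(\frac{C\log N}{\sigma\sqrt k}+\eps_0\Big)+C\sqrt{T\Lambda}.
\end{equation}

\paragraph{Conclusion:}
Add~\eqref{eq:gibbs} and~\eqref{eq:close}, and substitute $k=n/4$, $T\gtrsim n/\Lambda$ and $\sigma=C\sqrt A(\log N)^{1/4}$. Since $\sqrt A\rho_0\le\eps\le1$, every term is at most $cTC\Lambda^2\sqrt A(\log N)^{1/4}\rho_0$. Thus $R_h\lesssim TC\eps$ for each $h$. This proves~\eqref{eq:reg}, and with it Proposition~\ref{prop:critic}. \qed

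\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{MDP class and data collection}
Let $\zeta:=\frac\chi4\sqrt{k/n}$, so that $\zeta\le1/(4H)$. The actions are $0$ and $1$. Every transition leads to a uniform state in $\{1,\dots,k\}$. Rewards take values $\pm1$. Their mean is zero at stage one and $\zeta\,u_{h,s}\,a$ at stage $h\ge2$, where the signs $u_{h,s}$ index the family. Under $\mu_h$ the state has its natural distribution, and action $1$ has probability $\chi^{-2}\le1/2$. Every deterministic Markov policy therefore has $\|d_h^\pi/\mu_h\|_{\mu_h}\le\chi$.

For $h\ge2$, let
\[
\F_h:=\big\{(s,a)\mapsto\zeta v_sa+\zeta j/k:\ v\in\{\pm1\}^k,\ j\in\mathbb Z,\ |j|\le k(H-h)\big\}.
\]
Let $\F_1$ consist of the constants $\zeta j/k$ with $|j|\le k(H-1)$. These classes have the stated size and are bounded by $H\zeta\le1$. Under a deterministic rule, a member of $\F_{h+1}$ averages to $\zeta j/k$ for an integer $|j|\le k(H-h)$. Closedness thus holds exactly for the greedy actor with deterministic tie-breaking.

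\subsection{Main argument}
Consider two MDPs that differ in one sign $u_{h,s}$. The Kullback--Leibler divergence between their data distributions is
\[
\frac n{k\chi^2}\,\zeta\log\frac{1+\zeta}{1-\zeta}\le\frac{3n\zeta^2}{k\chi^2}=\frac3{16}.
\]
By Pinsker's inequality their total variation distance is below $1/3$. Under uniformly random signs, any estimated policy therefore takes the wrong action at $(h,s)$ with probability at least $1/3$. Each such error costs $\zeta/k$ in value. The average suboptimality is at least $(H-1)\zeta/3\ge H\zeta/6$, which is the claimed bound. \qed

\end{document}
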